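# Stochastic Optimization at the Local Condition Number, from Any Starting Point

Claude

*Autonomous unpublished manuscript*

## Abstract

The running times of variance-reduced methods depend on a global condition number, which compares the largest curvature anywhere with the smallest curvature anywhere else. Stochastic Newton methods such as LiSSA depend instead on a local condition number $\hat\kappa_l$, which compares curvatures at the same point and can be arbitrarily smaller. Their guarantees, however, apply only after another method has brought them near the optimum. We remove this restriction. For convex generalized linear models with $m$ examples of sparsity $s$, we give an algorithm with expected running time $\tilde O((m+\sqrt{m\hat\kappa_l})\,s\log(1/\varepsilon))$ from any starting point. Global curvature bounds enter only through logarithms, and the Hessian need not be Lipschitz. The same algorithm has a running time bound that, up to logarithms, depends on the data matrix and not on the losses. We also prove the conjecture of Agarwal, Bullins and Hazan that a constant number of repetitions of the LiSSA estimator suffices.

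## 1 Introduction

Variance reduction and acceleration have settled the worst-case cost of minimizing a smooth, strongly convex average of $m$ functions. Halving the error takes about $m+\sqrt{m\hat\kappa}$ accesses to the components [SSZ16, LMH15, AZ17, WS16]. The parameter $\hat\kappa$ is pessimistic: a function that is steep in one region and flat in another has large $\hat\kappa$ even if each of its Hessians is well conditioned.

Newton's method is attractive because it responds to the curvature at the current point. Agarwal, Bullins and Hazan [ABH17] made this quantitative for machine learning. They introduced the local condition number $\hat\kappa_l\le\hat\kappa$, gave linear-time stochastic Newton methods whose rates depend on it, and suggested that the distinction may explain their experiments. Their bounds hold as $\varepsilon\to0$. A first-order method must first reach a small neighborhood of the optimum, and its cost is governed by $\hat\kappa$. They left the warm start as an open direction, and conjectured that a variance factor of order $\kappa^2$ in their analysis is really a constant.

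We show that the local condition number governs the whole run, at the accelerated rate. The problem we consider is

$$
\min_{x\in\mathbb R^d}\ f(x)=\frac1m\sum_{k=1}^m f_k(x)+\frac\lambda2\|x\|^2+\langle b,x\rangle, \tag{1}
$$

where the $f_k$ are convex and $\lambda\ge0$. As in [ABH17], the main case is the generalized linear model (GLM), in which $f_k(x)=\phi_k(v_k^\top x)$ and each $v_k$ has at most $s$ nonzero entries.

*RAMP:* Our algorithm, the Recursively Anchored Method of Proximal steps, estimates a short sequence of proximal points with increasing regularization.

**Theorem 1.1 (Informal).** *For a GLM, from any starting point, RAMP finds an $\varepsilon$-approximate minimizer in expected time*

$$
\tilde O\Big(\big(m+\sqrt{m\hat\kappa_l}\big)\,s\log\frac1\varepsilon\Big).
$$

The precise statements are Theorem 3.1 and Corollary 3.2. The algorithm does not need to know $\hat\kappa_l$. Its bound holds with a parameter $\rho\le\hat\kappa_l$, and extends to all finite sums with component proximal oracles. In that model the dependence on $m$ and $\rho$ is optimal up to logarithms. Theorem 4.1 is a black-box version: any solver for globally conditioned GLMs yields a solver for locally conditioned ones, with logarithmic overhead.

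*Arbitrary losses:* For a GLM, $\rho$ is bounded in terms of the data alone. Let $V$ have rows $v_k^\top$, let $r=\max_k\|v_k\|$, and let $\chi(V)$ be the largest norm of the inverse of a nonsingular $d\times d$ submatrix of $V$.

**Theorem 1.2 (Informal).** *Whatever the convex losses $\phi_k$, RAMP needs the equivalent of $\tilde O(r\chi(V)\log(1/\varepsilon))$ passes over the data. The same bound holds for box-constrained linear programs with constraint matrix $V^\top$.*

*LiSSA:* Finally, we settle the variance conjecture for the original algorithm.

**Theorem 1.3 (Informal).** *With $S_1=2$ repetitions of its estimator, LiSSA converges linearly from a warm start, at a cost of $O((m+\hat\kappa_l\log\hat\kappa_l)d)$ per halving of the error.*

### 1.1 Overview of Techniques

A bound on $\hat\kappa_l$ allows the scale of the Hessian to vary enormously along a trajectory, so no fixed step size is both safe and fast. Our analysis never bounds the curvature along the trajectory. It has three ingredients.

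First, we measure progress by the gradient norm. Integrating the Hessian along a segment shows that if two points have gradient norm at most $g$, then their component gradients differ by $O(g\sqrt{\hat\kappa_l})$ in root mean square. The unknown scale of the Hessian cancels.

Second, we estimate the minimizer $p$ of $f+\frac\mu2\|\cdot-c\|^2$ by implicit stochastic steps, which need no smoothness. After about $N\ge2m$ steps the error is $O(\sqrt m\,G/(N\mu))$. Here $G$ compares the component gradients at just two points: $p$ and an anchor $x_0$. By the first ingredient, $N\approx m+\sqrt{m\hat\kappa_l}$ makes the error small compared with $g/\mu$, *for every $\mu$*.

Third, a point near $p$ may still have a huge gradient. We therefore recenter at our estimate, double $\mu$, and repeat until $\mu$ exceeds the global smoothness. The exact proximal points keep small gradients throughout, and the last estimate inherits a small gradient. The global condition number only determines the number of doublings.

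### 1.2 Comparison with Related Work

| Algorithm | Time per halving, up to logarithms | Start |
|---|---|---|
| SVRG [JZ13] | $(m+\hat\kappa)d$ | any |
| AccSDCA, Catalyst, Katyusha [SSZ16, LMH15, AZ17] | $(m+\sqrt{m\hat\kappa})d$ | any |
| LiSSA [ABH17] | $(m+(\hat\kappa_l^{\max})^2\hat\kappa_l)d$ | warm |
| LiSSA-Quad [ABH17] | $(m+\sqrt{m\hat\kappa_l})d$ | warm |
| LiSSA-Sample [ABH17] | $(m+\sqrt{d\kappa_{sample}})d$ | warm |
| LiSSA, Theorem 6.1 | $(m+\hat\kappa_l)d$ | warm |
| **RAMP, Corollary 3.2** | $(m+\sqrt{m\rho})d$, with $\rho\le\hat\kappa_l$ | **any** |

*Table 1: Running times for dense GLMs. The parameters $\hat\kappa_l^{\max}\ge\hat\kappa_l$ and $\kappa_{sample}$ are defined in [ABH17].*

*First-Order Methods:* Geometrically increasing regularization was introduced by Allen-Zhu [AZ18] to make gradients small, and was developed in [DD18, FSS+19, LOZ23]. Our outer loop is a variant of that scheme. Our inner loop adds an anchoring term to Point-SAGA [Def16] and the stochastic decoupling method [MR19]. Anchoring is a form of smoothing, as in the proximal method of multipliers [Roc76] and the methods for Lipschitz finite sums in [AZH16, WS16]. The parameter $\rho$ is a strong growth constant [SLR13, VBS19] for the gradients centered at the optimum. Our contribution is to show that $\hat\kappa_l$ controls $\rho$, and that these tools combine into a rate depending polynomially on no other conditioning parameter.

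The lower bound of Woodworth and Srebro [WS16] allows proximal oracles. It applies to smooth, strongly convex instances, on which $\rho$ is at most the global condition number (Lemma 2.3). This gives the optimality stated above.

*Second-Order Methods:* Mutný [Mut16] and Dereziński [Der22] analyze relatives of LiSSA. Agarwal et al. [AKK+20] extend leverage score sampling to losses with $1/M\le\phi_k''\le M$, at a cost polynomial in $M$. Jambulapati et al. [JLLS24] sparsify GLMs under symmetry and growth conditions. We assume neither condition, and our dependence on $M$ is polylogarithmic.

*Bounds Depending on the Matrix:* Algorithms whose complexity is governed by the constraint matrix go back to [Tar86, HS90, VY96]. Cole, Hertrich, Tao and Végh [CHTV24] gave a first-order method for linear programming whose running time is polynomial in a circuit imbalance measure and polylogarithmic in the other data. Our bound is linear in the related measure $\chi(V)$ and covers general convex losses.

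### 1.3 Discussion

For GLMs our algorithm uses only first derivatives of the scalar losses. Dependence on the local condition number therefore does not require Hessians.

The results have limits. We do not obtain the replacement of $m$ by $d$ under the square root that LiSSA-Sample achieves from a warm start. For general components with gradient access only, our global bound is $\tilde O(m+\hat\kappa_l^2)$, which we do not claim is tight. On some problems, including instances of logistic regression, $\hat\kappa_l$ is comparable to $\hat\kappa$, and any gain comes from the finer parameter $\rho(g)$ below. We work in exact arithmetic and report no experiments.

### 1.4 Organization of the Paper

Section 2 defines and compares the condition numbers. Section 3 presents and analyzes RAMP. Section 4 gives the black-box reduction and the gradient-only variant. Section 5 treats arbitrary losses and linear programs. Section 6 bounds the variance of LiSSA.

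## 2 Preliminaries

Norms are Euclidean for vectors and spectral for matrices, and $\|x\|_H^2=x^\top Hx$. We write $\mathbb E_k$ for the average over $k\in[m]$, $x^*$ for the minimizer of $f$, and

$$
\operatorname{prox}_{\tau h}(u)=\operatorname*{argmin}_w\ h(w)+\frac1{2\tau}\|w-u\|^2.
$$

*Assumptions:* The $f_k$ are convex and differentiable, and $f$ is $\alpha$-strongly convex and $\beta$-smooth. The algorithm is given $\alpha$ and $\beta$. They may be very loose, since they affect our bounds only through

$$
K=\lceil\log_2(\beta/\alpha)\rceil+4.
$$

The notation $\tilde O$ hides polynomial factors in $K$ and $\log m$. Statements involving Hessians assume that the $f_k$ are twice continuously differentiable. For GLMs we assume that $\phi_k'$ can be evaluated in constant time, and that $d\le ms$, since unused coordinates can be optimized separately.

### 2.1 Definition of Condition Numbers

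Let $\beta_{\max}(x)=\lambda+\max_k\|\nabla^2f_k(x)\|$. The global and local condition numbers of [ABH17] are

$$
\hat\kappa=\frac{\sup_x\beta_{\max}(x)}{\inf_x\lambda_{\min}(\nabla^2f(x))},
\qquad
\hat\kappa_l=\sup_x\kappa(x),
\quad\text{where }\ \kappa(x)=\frac{\beta_{\max}(x)}{\lambda_{\min}(\nabla^2f(x))}.
$$

**Definition 2.1 (Gradient Condition Number).** For $g>0$, let

$$
\rho(g)=\frac1{g^2}\sup\Big\{\mathbb E_k\|\nabla f_k(x)-\nabla f_k(x^*)\|^2\ :\ \|\nabla f(x)\|\le g\Big\},
\qquad \rho=\sup_{g>0}\rho(g).
$$

By the triangle inequality, any two points $x,x'$ with gradient norm at most $g$ satisfy

$$
\mathbb E_k\|\nabla f_k(x)-\nabla f_k(x')\|^2\le4\rho(g)g^2. \tag{2}
$$

**Lemma 2.2.** *Suppose that $\kappa(\cdot)\le\kappa$ on the segment from $x'$ to $x$, and let $e=x-x'$. There are matrices $H_k\succeq0$ and a number $a>0$ such that, with $H=\mathbb E_kH_k+\lambda I$,*

$$
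\nabla f_k(x)-\nabla f_k(x')=H_ke,\qquad H\succeq aI,\qquad \|H_k\|+\lambda\le\kappa a.
$$

*Moreover,*

$$
\mathbb E_k\|H_ke\|^2\le\kappa a\,e^\top He\le\kappa\|\nabla f(x)-\nabla f(x')\|^2. \tag{3}
$$

*Proof.* Take $H_k=\int_0^1\nabla^2f_k(x'+te)\,dt$ and $a=\int_0^1\lambda_{\min}(\nabla^2f(x'+te))\,dt$. The first three claims follow by integration. For (3), use $H_k^2\preceq\kappa aH_k$, then $aH\preceq H^2$ and $He=\nabla f(x)-\nabla f(x')$. ∎

**Lemma 2.3.** *We have $\rho\le\hat\kappa_l\le\hat\kappa$ and $\limsup_{g\to0}\rho(g)\le\kappa(x^*)$. Without second derivatives, $\rho\le L/\alpha$ if every $f_k$ is $L$-smooth. In particular, $\rho\le m\beta/\alpha$.*

*Proof.* The first two claims follow from (3) with $x'=x^*$, since $\|x-x^*\|\le\|\nabla f(x)\|/\alpha$ and $\kappa(\cdot)$ is continuous. For the third, cocoercivity gives

$$
\mathbb E_k\|\nabla f_k(x)-\nabla f_k(x^*)\|^2\le L\langle\nabla f(x),x-x^*\rangle\le\frac L\alpha\|\nabla f(x)\|^2.
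$$

Each $f_k$ is $m\beta$-smooth because the other terms of $f$ are convex. ∎

The gap between $\hat\kappa_l$ and $\hat\kappa$ is unbounded, even for fixed data. Take unit vectors $v_k$ and $\phi_k''(t)=\min(t^2,1)$. Suppose that $c_0=\min_{\|u\|=\|w\|=1}\mathbb E_k(v_k^\top u)^2(v_k^\top w)^2$ is positive. With $t=\min(\|x\|^2,1)$, we have $\beta_{\max}(x)\le\lambda+t$ and $\nabla^2f(x)\succeq(\lambda+c_0t)I$. Hence $\hat\kappa_l\le1/c_0$ for all $\lambda>0$, while $\hat\kappa\ge1/\lambda$.

We use two known results.

**Fact 2.4 (Weighted Least Squares [BTT90]; see also [Ste89, Tod90]).** *If $V\in\mathbb R^{m\times d}$ has rank $d$ and $W$ is a positive diagonal matrix, then $\|WV(V^\top WV)^{-1}\|\le\chi(V)$.*

**Fact 2.5 (Vector Bernstein [Pin94]).** *Consider $B$ independent mean-zero random vectors with norm at most $M$ and mean squared norm at most $v$. Their average has norm at least $t$ with probability at most $2\exp(-Bt^2/(2v+2Mt/3))$.*

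## 3 RAMP: Recursively Anchored Method of Proximal Steps

### 3.1 An Estimator for the Proximal Point

Algorithm 1 estimates $p=\operatorname{prox}_{f/\mu}(c)$. It maintains a table of guesses $y_k$ for $\nabla f_k(p)$. Each iteration updates one entry by an implicit step, which is pulled toward the gradient at an anchor $x_0$.

> **Algorithm 1: Estimate$(c,\mu,x_0,N)$**, for $N\ge2m$
>
> Set $\nu=\lambda+\mu$, $\ \theta=1-\frac1N$, $\ \gamma=\frac1{(N-1)\nu}$, $\ \tau=\frac\gamma{1-m/N}$, $\ \eta=\tau-\gamma$.
>
> Set $x=c$, and $y_k=y_k^0=\nabla f_k(x_0)$ for all $k$.
>
> Repeat $n=\lceil N\ln(200K)\rceil$ times:
> 1. Let $z=(\mu c-b-\mathbb E_ky_k)/\nu$ and $u=\theta x+(1-\theta)z$.
> 2. Sample $k$ uniformly and let $w=\operatorname{prox}_{\tau f_k}(u+\gamma y_k+\eta y_k^0)$.
> 3. Set $x\leftarrow u-\gamma(\nabla f_k(w)-y_k)$, and then $y_k\leftarrow\nabla f_k(w)$.
>
> Return $x$.

### 3.2 Algorithm

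A *sweep* calls the estimator $K$ times with one anchor and increasing regularization. A *phase* repeats the sweep, doubling the budget $N$, until the gradient norm has halved.

> **Algorithm 2: RAMP$(x_0,\varepsilon)$**
>
> While $g=\|\nabla f(x_0)\|$ exceeds $\varepsilon$:
> 1. Set $N=2m$.
> 2. Set $c_1=x_0$. For $j=1,\dots,K$, let $\mu_j=2^{j-4}\alpha$ and $c_{j+1}=\text{Estimate}(c_j,\mu_j,x_0,N)$.
> 3. If $\|\nabla f(c_{K+1})\|\le g/2$, set $x_0\leftarrow c_{K+1}$. Otherwise double $N$ and return to step 2.
>
> Return $x_0$.

### 3.3 Main Theorem

**Theorem 3.1.** *Let $g_0>\varepsilon$ be the initial gradient norm and let $T=\lceil\log_2(g_0/\varepsilon)\rceil$. Algorithm 2 terminates almost surely and returns a point with gradient norm at most $\varepsilon$. Its expected number of component gradient and proximal evaluations is*

$$
O\Big(K\log K\sum_{i=0}^{T-1}\Big(m+\sqrt{Km\,\rho(2^{-i}g_0)}\Big)\Big).
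$$

Each term involves only points whose gradient norm is at most the corresponding level. By Lemma 2.3, the late phases are thus governed by the condition number at $x^*$.

Since $f(x)-f(x^*)\le\|\nabla f(x)\|^2/(2\alpha)$ and $g_0^2\le2\beta(f(x_0)-f(x^*))$, the implementation in Section 3.4 gives the following.

**Corollary 3.2.** *For a GLM, any $x_0$ and any $\varepsilon\le1/2$, RAMP finds $x$ with $f(x)-f(x^*)\le\varepsilon(f(x_0)-f(x^*))$ in expected time $\tilde O((m+\sqrt{m\rho})\,s\log(1/\varepsilon))$. The bound also holds with $\hat\kappa_l$ in place of $\rho$.*

*Proof of Theorem 3.1.* Fix a phase, with anchor $x_0$ and $g=\|\nabla f(x_0)\|$. Call an estimator *accurate* if, for all $c$ and $\mu$ such that $p=\operatorname{prox}_{f/\mu}(c)$ has $\|\nabla f(p)\|\le g$, its output $x$ satisfies

$$
\mu^2\,\mathbb E\|x-p\|^2\le\frac{g^2}{100K}. \tag{4}
$$

We use two lemmas.

**Lemma 3.3.** *A sweep with an accurate estimator has $\|\nabla f(c_{K+1})\|\le g/2$ with probability at least $3/4$.*

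**Lemma 3.4.** *Let $G^2=\mathbb E_k\|\nabla f_k(x_0)-\nabla f_k(p)\|^2$. The output of Algorithm 1 satisfies*

$$
\mu^2\,\mathbb E\|x-p\|^2\le e^{-n/N}\|\nabla f(p)\|^2+\frac{8mG^2}{N^2}.
$$

If $\|\nabla f(p)\|\le g$, then $G^2\le4\rho(g)g^2$ by (2). Each term in Lemma 3.4 is then at most $g^2/(200K)$, provided that

$$
N\ge N^*=\max\big\{2m,\ 80\sqrt{Km\rho(g)}\big\}.
$$

So every sweep with $N\ge N^*$ succeeds with conditional probability at least $3/4$.

Let $N_0\le2N^*$ be the first budget in the doubling sequence that is at least $N^*$. The earlier budgets sum to at most $N_0$. The expected sum of the remaining budgets used is at most $N_0\sum_{i\ge0}2^i4^{-i}=2N_0$. A sweep and its gradient test use $O(NK\log K)$ evaluations, so the phase uses $O(N^*K\log K)$ in expectation.

Each phase at least halves the gradient norm. The phases therefore start in distinct intervals $(2^{-i-1}g_0,2^{-i}g_0]$ with $0\le i<T$. For $g$ in the $i$th interval, Definition 2.1 gives $\rho(g)\le4\rho(2^{-i}g_0)$. Summing over $i$ proves the theorem. ∎

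We now prove the two lemmas.

*Proof of Lemma 3.3.* We first show that for any $q$, the point $p=\operatorname{prox}_{f/\mu}(c)$ satisfies

$$
\|\nabla f(p)\|^2\le\|\nabla f(q)\|^2+\mu^2\|c-q\|^2. \tag{5}
$$

Put $a=\nabla f(p)=\mu(c-p)$, $a'=\nabla f(q)$ and $w=\mu(c-q)$. Then $\mu(p-q)=w-a$, so monotonicity of $\nabla f$ gives $\langle a-a',w-a\rangle\ge0$. Therefore

$$
\|a\|^2\le\langle a,a'+w\rangle-\langle a',w\rangle\le\tfrac12\|a\|^2+\tfrac12\|a'\|^2+\tfrac12\|w\|^2,
$$

which is (5).

Define

$$
p_j=\operatorname{prox}_{f/\mu_j}(c_j),\qquad r_j=\|\nabla f(p_j)\|,\qquad E_j=\mu_j^2\|c_{j+1}-p_j\|^2.
$$

Apply (5) with $q=x^*$, using $\|x_0-x^*\|\le g/\alpha$ and $\mu_1=\alpha/8$. Then apply it with $q=p_j$, using $\mu_{j+1}=2\mu_j$. We obtain

$$
r_1^2\le\frac{g^2}{64},\qquad r_{j+1}^2\le r_j^2+4E_j. \tag{6}
$$

The event $r_j\le g$ is determined before the $j$th call. By (4), the sum $\sum_jE_j\mathbf 1\{r_j\le g\}$ has expectation at most $g^2/100$. By Markov's inequality it is at most $g^2/25$ with probability at least $3/4$. On this event, induction using (6) shows, for every $j$, that $r_j\le g$ and

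$$
r_j^2+4E_j\le\frac{g^2}{64}+\frac{4g^2}{25}<\frac{g^2}5.
$$

Finally, $\mu_K\ge\beta$. Smoothness and the Cauchy–Schwarz inequality give

$$
\|\nabla f(c_{K+1})\|^2\le\big(r_K+\sqrt{E_K}\big)^2\le\tfrac54\big(r_K^2+4E_K\big)\le\frac{g^2}4.\qquad∎
$$

*Proof of Lemma 3.4.* Use hats for differences from the solution:

$$
\hat x=x-p,\qquad \hat u=u-p,\qquad \hat y_k=y_k-\nabla f_k(p),\qquad \hat y_k^0=y_k^0-\nabla f_k(p).
$$

A superscript $+$ denotes a value after one iteration. Define

$$
\Phi=\|\hat x\|^2+\gamma\tau\sum_{j=1}^m\|\hat y_j\|^2,\qquad \Gamma=m\gamma\tau G^2.
$$

Optimality of $p$ says that $\nu p=\mu c-b-\mathbb E_k\nabla f_k(p)$, so $z-p=-\mathbb E_k\hat y_k/\nu$. Since $(1-\theta)/\nu=\theta\gamma$, step 1 gives $\hat x=\hat u/\theta+\gamma\mathbb E_k\hat y_k$. Expanding the square,

$$
\|\hat u\|^2+2\gamma\langle\hat u,\mathbb E_k\hat y_k\rangle\le\theta\|\hat x\|^2. \tag{7}
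$$

Let $k$ be the sampled index. The optimality condition in step 2 is $w+\tau y_k^+=u+\gamma y_k+\eta y_k^0$. Together with step 3, it gives $x^+=w+\eta(y_k^+-y_k^0)$. Convexity of $f_k$ gives $\langle w-p,\hat y_k^+\rangle\ge0$, and hence

$$
\langle\hat x^+,\hat y_k^+\rangle\ge\eta\langle\hat y_k^+-\hat y_k^0,\hat y_k^+\rangle\ge\frac\eta2\big(\|\hat y_k^+\|^2-\|\hat y_k^0\|^2\big).
$$

Step 3 also says that $\hat x^++\gamma\hat y_k^+=\hat u+\gamma\hat y_k$. Square this identity and use the last inequality to get

$$
\|\hat x^+\|^2+\gamma\tau\|\hat y_k^+\|^2\le\|\hat u\|^2+2\gamma\langle\hat u,\hat y_k\rangle+\gamma^2\|\hat y_k\|^2+\gamma\eta\|\hat y_k^0\|^2.
$$

The other table entries do not change. Since $\gamma\tau-\gamma^2=\gamma\eta$,

$$
\Phi^+\le\|\hat u\|^2+2\gamma\langle\hat u,\hat y_k\rangle+\gamma\tau\sum_j\|\hat y_j\|^2-\gamma\eta\|\hat y_k\|^2+\gamma\eta\|\hat y_k^0\|^2.
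$$

Average over $k$, and use (7) and $\eta=m\tau/N$. This yields

$$
\mathbb E_k\Phi^+\le\theta\Phi+(1-\theta)\Gamma. \tag{8}
$$

Initially $\Phi=\|c-p\|^2+\Gamma$. After $n$ iterations we therefore have $\mathbb E\|x-p\|^2\le\theta^n\|c-p\|^2+\Gamma$. To finish, note that $\mu\|c-p\|=\|\nabla f(p)\|$, that $\tau\le2\gamma$, and that $\gamma\le2/(N\mu)$. ∎

### 3.4 Leveraging Sparsity

**Theorem 3.5.** *For a GLM, an iteration of Algorithm 1 takes $O(s)$ operations and the solution of one scalar equation, with $O(m+d)$ words of working memory. If $n$ is doubled and the equation is solved by $O(K+\log N)$ bisection steps, Theorem 3.1 continues to hold.*

*Proof.* Each table entry has the form $y_k=a_kv_k$, so we store the scalar $a_k$. We also store $z$, and represent $x$ as $z+\xi q$ with $\xi$ a scalar. Then $u=z+\theta\xi q$, so $t=v_k^\top u$ takes time $O(s)$. With $\Delta=y_k^+-y_k$, the updates are

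$$
z\leftarrow z-\frac\Delta{m\nu},\qquad \xi\leftarrow\theta\xi,\qquad q\leftarrow q+\Big(\frac1{m\nu}-\gamma\Big)\frac\Delta\xi,
$$

where the last uses the new $\xi$. Each takes time $O(s)$. Initialization takes time $O(ms)$.

Write $(\gamma y_k+\eta y_k^0)/\tau=\tilde av_k$. The new scalar is the unique solution of

$$
a=\phi_k'\big(t-\tau\|v_k\|^2(a-\tilde a)\big).
$$

The right side is nonincreasing in $a$, so the solution lies between $\tilde a$ and $\phi_k'(t)$. Since $f_k$ is $m\beta$-smooth, this interval has length at most $(1+\tau m\beta)|a-\tilde a|$. Also $\tau m\le2/\mu\le16/\alpha$. Thus $O(K+\log N)$ bisection steps find $a$ to within $\zeta|a-\tilde a|$, where $\zeta=1/(20N)$.

Let $\Phi'$ and $\Phi^+$ be the potentials after the computed step and the exact step from the same state. Since $\sqrt\Phi$ is a norm of $(\hat x,\hat y)$,

$$
\sqrt{\Phi'}\le\sqrt{\Phi^+}+\zeta\sqrt{2\gamma\tau}\,\|y_k^+-\tilde av_k\|
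\le\sqrt{\Phi^+}+\sqrt2\,\zeta\big(\sqrt{\Phi^+}+\sqrt\Phi+\sqrt\Gamma\big).
$$

Inequality (8) holds from any state, and implies $\mathbb E_k\Phi^+\le\max(\Phi,\Gamma)$. By Minkowski's inequality,

$$
\mathbb E_k\Phi'\le\mathbb E_k\Phi^++10\zeta\max(\Phi,\Gamma)\le\Big(1-\frac1{2N}\Big)\Phi+\frac3{2N}\Gamma.
$$

So Lemma 3.4 holds with $e^{-n/(2N)}$ in the first term and $24$ in place of $8$ in the second. Doubling $n$ and $N^*$ restores (4). ∎

The additional factor $\log N$ leaves the series over budgets convergent, and $\log N^*=O(K+\log m)$ by Lemma 2.3. This completes the proof of Corollary 3.2.

## 4 RAMP: Extensions

Lemma 3.3 applies to every accurate estimator, and we give two more. In this section the algorithm is given an upper bound on the relevant condition number, and simply repeats a failed sweep.

**Theorem 4.1.** *Suppose that ALG, applied to a problem of the form (1) with $L$-smooth components and regularization parameter $\nu$, halves the root mean square distance to the minimizer in time $T_{ALG}(L/\nu)$. Given $\bar\rho\ge\max(\rho,1)$, one can halve $\|\nabla f\|$ in expected time*

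$$
O\big(K\log K\cdot T_{ALG}(400K\bar\rho)\big),
$$

*plus an expected $O(1)$ full gradients. Each component gradient requested by ALG costs one proximal evaluation of an $f_k$, together with its gradient at the anchor. If $f$ is a GLM, then ALG is applied only to GLMs with the same vectors $v_k$.*

*Proof.* Given $c$ and $\mu$, set $\nu=\lambda+\mu$ and $L=400K\bar\rho\nu$. Define

$$
h_k(x)=\min_w\ f_k(w)+\langle y_k^0,x-w\rangle+\frac L2\|x-w\|^2,\qquad y_k^0=\nabla f_k(x_0).
$$

This is a Moreau envelope plus a linear function, so it is convex and $L$-smooth. At the minimizing $w$,

$$
\nabla h_k(x)=y_k^0+L(x-w)=\nabla f_k(w).
$$

For a GLM, $w-x$ is parallel to $v_k$, so $h_k$ depends only on $v_k^\top x$.

Let $\tilde p$ minimize $f+\frac\mu2\|\cdot-c\|^2$ with each $f_k$ replaced by $h_k$. Put $\hat y_k=\nabla h_k(\tilde p)-\nabla f_k(p)$. The optimality conditions for $p$ and $\tilde p$ give $\mathbb E_k\hat y_k=-\nu(\tilde p-p)$. Monotonicity of $\nabla f_k$ gives

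$$
\langle\tilde p-p,\hat y_k\rangle\ge\frac1L\langle\hat y_k-\hat y_k^0,\hat y_k\rangle\ge-\frac{\|\hat y_k^0\|^2}{4L}.
$$

Suppose that $\|\nabla f(p)\|\le g$. Averaging over $k$ and using (2), we obtain

$$
\mu^2\|\tilde p-p\|^2\le\frac{\nu G^2}{4L}\le\frac{g^2}{400K}.
$$

In particular, $\mu\|c-\tilde p\|\le2g$. Starting from $c$, $O(\log K)$ runs of ALG give $x$ with $\mu^2\mathbb E\|x-\tilde p\|^2\le g^2/(400K)$. The triangle inequality gives (4), and Lemma 3.3 applies. ∎

Taking ALG to be SVRG gives time $\tilde O((m+\hat\kappa_l)d\log(1/\varepsilon))$ for GLMs, with $O(d)$ working memory and from any starting point. Up to logarithms, this is the rate that [ABH17] conjectured for LiSSA from a warm start.

Without proximal oracles, the number of full gradients can still be kept constant per halving.

**Theorem 4.2.** *Given $\kappa\ge\hat\kappa_l$ and gradient access to the $f_k$, one can halve $\|\nabla f\|$ from any point with an expected $O(m+K^3\kappa^2\log(K\kappa))$ component gradients.*

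*Proof.* We construct an accurate estimator. Let $F=f+\frac\mu2\|\cdot-c\|^2$, and set

$$
\delta=\frac g{40\sqrt K\mu},\qquad h=\frac\delta{3\sqrt\kappa},\qquad n=\Big\lceil\frac{g^2}{\mu^2h^2}\Big\rceil=O(K\kappa).
$$

Starting from $c$, take $n$ steps of length $h$ in the direction of $-\tilde g$, staying in place if $\tilde g=0$. Here $\tilde g$ is the following unbiased estimate of $\nabla F(x)$, with independent uniform indices $k_i$:

$$
\tilde g=\nabla f(x_0)+\lambda(x-x_0)+\mu(x-c)+\frac1B\sum_{i=1}^B\big(\nabla f_{k_i}(x)-\nabla f_{k_i}(x_0)\big).
$$

Assume that $\|\nabla f(p)\|\le g$, and consider a step at which $e=x-p$ has norm at least $\delta$. Apply Lemma 2.2 to $(x,p)$, and put

$$
\sigma=\frac{\langle\nabla F(x),e\rangle}{\|e\|}\ge(a+\mu)\|e\|\ge\frac g{40\sqrt K}.
$$

Since $\nabla F(x)=(H+\mu I)e$, the lemma gives

$$
\|\nabla F(x)\|^2\le\kappa\sigma^2,\qquad \|H_ke\|\le\kappa\sigma,\qquad \mathbb E_k\|H_ke\|^2\le\kappa\sigma^2.
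$$

Applied to $(p,x_0)$, it bounds the vectors $\nabla f_k(p)-\nabla f_k(x_0)$ by $2\kappa g$ in norm and by $2\sqrt\kappa g$ in root mean square. The sampled terms of $\tilde g$ thus have norm at most $81\sqrt K\kappa\sigma$ and root mean square at most $81\sqrt{K\kappa}\,\sigma$.

By Fact 2.5, a batch of size $B=O(K\kappa\log(K\kappa))$ gives $\|\tilde g-\nabla F(x)\|\le\sigma/2$, except with probability $1/(400Kn(n+1)^2)$. When this bound holds, $\langle\tilde g,e\rangle\ge\|\tilde g\|\|e\|/(3\sqrt\kappa)$, so the step decreases $\|e\|^2$ by at least $h^2$.

Initially $\|e\|\le g/\mu$. If no step fails, the iterate enters the ball of radius $\delta$ about $p$ and afterwards stays within $\delta+h\le2\delta$. In every case, $\|e\|\le(n+1)g/\mu$. The two cases each contribute at most $g^2/(400K)$ to $\mu^2\mathbb E\|e\|^2$, which proves (4). A sweep and its test use $O(m+KnB)$ component gradients. ∎

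## 5 Bounds Independent of the Losses

The curvature of the losses can make even $\hat\kappa_l$ arbitrarily large. It cannot do the same to $\rho$.

**Theorem 5.1.** *For every GLM whose data matrix $V$ has rank $d$, we have $\rho\le mr^2\chi(V)^2$. Consequently the expected running time in Corollary 3.2 is*

$$
\tilde O\big(ms\cdot r\chi(V)\log(1/\varepsilon)\big).
$$

Because smoothness and strong convexity enter only through logarithms, both can be supplied by a tiny perturbation of the problem. Linear programming is an example.

**Corollary 5.2.** *Suppose that $V$ has rank $d$ and that the program*

$$
\mathrm{OPT}=\min\{\mathsf c^\top y\ :\ V^\top y=\mathsf b,\ 0\le y\le\mathsf u\}
$$

*is feasible. Let $U\ge2$ bound $m$, $\|V\|$, $\|\mathsf b\|$, $\|\mathsf c\|$ and $\|\mathsf u\|$. For $\varepsilon\le1$, one can find $0\le y\le\mathsf u$ with $\|V^\top y-\mathsf b\|\le\varepsilon$ and $\mathsf c^\top y\le\mathrm{OPT}+\varepsilon$ in expected time $O(ms\cdot r\chi(V)\log^3(U/\varepsilon))$.*

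If $V$ is totally unimodular, the inverse of each nonsingular submatrix has entries in $\{0,\pm1\}$, so $\chi(V)\le d$. The cost is then $O(d\sqrt s\log^3(U/\varepsilon))$ passes, for arbitrary costs, demands and capacities.

*Proof of Theorem 5.1.* Let $e=x-x^*$ and $\Delta_k=\phi_k'(v_k^\top x)-\phi_k'(v_k^\top x^*)$. Since each $\phi_k'$ is nondecreasing, $\Delta=WVe$ for some nonnegative diagonal matrix $W$. Moreover,

$$
m\nabla f(x)=(V^\top WV+m\lambda I)e.
$$

For positive diagonal $W$, Fact 2.4 gives

$$
\|WVe\|\le\chi(V)\|V^\top WVe\|\le\chi(V)\|(V^\top WV+m\lambda I)e\|.
$$

By continuity this holds for nonnegative $W$ as well. Hence $\|\Delta\|\le m\chi(V)\|\nabla f(x)\|$, and

$$
\mathbb E_k\|\nabla f_k(x)-\nabla f_k(x^*)\|^2\le\frac{r^2}m\|\Delta\|^2\le mr^2\chi(V)^2\|\nabla f(x)\|^2.
$$

The running time follows because $r\chi(V)\ge1$. ∎

*Proof of Corollary 5.2.* Let $\sigma=\varepsilon^2/(16U^2)$, and define

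$$
\phi_k(t)=\max_{0\le y\le\mathsf u_k}\Big\{(t-\mathsf c_k)y-\frac\sigma2y^2\Big\},\qquad
f(x)=\frac1m\Big(\sum_k\phi_k(v_k^\top x)-\mathsf b^\top x+\frac\sigma2\|x\|^2\Big).
$$

The derivative $\phi_k'(t)$ is the projection of $(t-\mathsf c_k)/\sigma$ onto $[0,\mathsf u_k]$. The scalar equation of Theorem 3.5 therefore has a closed-form solution. We may take $\alpha=\sigma/m$ and $\beta=(\sigma+U^2/\sigma)/m$.

Let $y(x)_k=\phi_k'(v_k^\top x)$ and $y^*=y(x^*)$. Optimality of $x^*$ says that $V^\top y^*-\mathsf b=-\sigma x^*$. It follows that $y^*$ satisfies the optimality conditions for minimizing

$$
P(y)=\mathsf c^\top y+\frac\sigma2\|y\|^2+\frac1{2\sigma}\|V^\top y-\mathsf b\|^2
$$

over the box. Comparing with an optimal solution of the program gives $P(y^*)\le\mathrm{OPT}+\sigma U^2/2$. The cost $\mathsf c^\top y$ varies by at most $U^2$ over the box, so

$$
\mathsf c^\top y^*\le\mathrm{OPT}+\frac\varepsilon2,\qquad
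\|V^\top y^*-\mathsf b\|^2\le2\sigma U^2+\sigma^2U^2\le\frac{\varepsilon^2}4.
$$

Run RAMP from $0$ until $\|\nabla f(x)\|\le\varepsilon\sigma^2/(2mU^2)$. Then

$$
\|y(x)-y^*\|\le\frac U\sigma\|x-x^*\|\le\frac\varepsilon{2U},
$$

so $y(x)$ has the required properties. Both $K$ and $T$ are $O(\log(U/\varepsilon))$, and Theorems 3.1 and 5.1 give the running time. ∎

## 6 The Variance of LiSSA

Let $X_1,X_2,\dots$ be independent, identically distributed symmetric matrices with $0\preceq X_j\preceq I$ and mean $H$. LiSSA estimates $H^{-1}b$ by averaging $S_1$ independent copies of $z_{S_2}$, where

$$
z_0=b,\qquad z_j=b+(I-X_j)z_{j-1}.
$$

At an iterate $x$, the $X_j$ are sampled component Hessians, including the regularizer, and $b$ now denotes the gradient. We normalize both by $\beta_{\max}(x)$, so that $H\succeq I/\hat\kappa_l$. The next iterate is $x$ minus the estimate.

Let $H_*=\nabla^2f(x^*)$. Choose $R>0$ such that $0.98H_*\preceq\nabla^2f(x)\preceq1.02H_*$ whenever $\|x-x^*\|_{H_*}\le R$. If the Hessian is $M$-Lipschitz, one may take $R=\alpha^{3/2}/(50M)$.

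**Theorem 6.1.** *Let $S_1=2$, $S_2\ge\hat\kappa_l\ln(400\hat\kappa_l)$ and $0<\delta<1$. If $\|x_0-x^*\|_{H_*}\le\sqrt\delta R$, then with probability at least $1-\delta$ the iterates of LiSSA satisfy $\|x_t-x^*\|_{H_*}\le0.9^tR$ for all $t$.*

The analysis in [ABH17] bounds the error of the whole estimated inverse in spectral norm. It is enough to bound the error on one vector in the norm of $H$. We do so with the covariance recursion familiar from constant-step SGD for least squares [DB15, JKK+18].

**Lemma 6.2.** *Suppose that $X_j\preceq\vartheta I$ with $\vartheta\le1$, and that $H\succeq I/\kappa$. Let $u=H^{-1}b$. The LiSSA estimate $\hat z$ satisfies*

$$
\big(\mathbb E\|\hat z-u\|_H^2\big)^{1/2}\le\bigg(\sqrt{\frac{\vartheta}{(2-\vartheta)S_1}}+\sqrt\kappa\,e^{-S_2/(2\kappa)}\bigg)\|u\|_H.
$$

*Proof of Theorem 6.1.* Suppose that $e=x_t-x^*$ has $\|e\|_{H_*}\le R$. The exact Newton step is $u=\nabla^2f(x_t)^{-1}\bar He$, where $\bar H$ is the average Hessian on the segment from $x^*$ to $x_t$. Hence

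$$
\|u-e\|_{H_*}\le\frac{0.04}{0.98}\|e\|_{H_*}\le0.041\|e\|_{H_*}.
$$

The factor in Lemma 6.2 is at most $2^{-1/2}+0.05<0.76$. Therefore

$$
\big(\mathbb E[\|x_{t+1}-x^*\|_{H_*}^2\mid x_t]\big)^{1/2}
\le\Big(0.041+0.76\cdot1.041\sqrt{\tfrac{1.02}{0.98}}\Big)\|e\|_{H_*}\le0.9\|e\|_{H_*}.
$$

So $0.81^{-t}\|x_t-x^*\|_{H_*}^2$, stopped when $x_t$ first leaves the ball of radius $R$, is a nonnegative supermartingale. It starts at no more than $\delta R^2$. By the maximal inequality, with probability at least $1-\delta$ it never exceeds $R^2$. On that event it is never stopped, and the claim follows. ∎

*Proof of Lemma 6.2.* Write $z_j-u=q_j+w_j$, where $q_0=-(I-H)u$, $w_0=0$, and

$$
q_j=(I-X_j)q_{j-1},\qquad w_j=(I-X_j)w_{j-1}+(H-X_j)u.
$$

Since $\mathbb EX_j^2\preceq\vartheta H$, we have $\mathbb E(I-X_j)^2\preceq I-H$. Thus

$$
\mathbb E\|q_j\|_H^2\le\mathbb E\|q_j\|^2\le e^{-j/\kappa}\|u\|^2\le\kappa e^{-j/\kappa}\|u\|_H^2.
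$$

Each $w_j$ has mean zero and is independent of $X_{j+1}$. Its covariance therefore satisfies $C_{j+1}=\mathcal T(C_j)+\Sigma$, where

$$
\mathcal T(C)=\mathbb E\,(I-X_1)C(I-X_1),\qquad \Sigma=\mathbb E\,(H-X_1)uu^\top(H-X_1).
$$

The map $\mathcal T$ preserves positive semidefiniteness and $C_0=0$, so $C_{j+1}-C_j=\mathcal T^j(\Sigma)\succeq0$. Taking traces,

$$
0\le\operatorname{tr}\big[(\mathbb EX_1^2-2H)C_j\big]+u^\top(\mathbb EX_1^2-H^2)u
\le-(2-\vartheta)\,\mathbb E\|w_j\|_H^2+\vartheta\|u\|_H^2.
$$

Averaging $S_1$ independent copies divides $\mathbb E\|w_j\|_H^2$ by $S_1$ and does not increase the bound on $q_j$. Minkowski's inequality completes the proof. ∎

**Remark 6.3.** If $\vartheta\le2/3$, the same argument works with $S_1=1$, the value used in the experiments of [ABH17]. For $\vartheta=1$ the variance bound is sharp. Let $X_j$ be the projection onto a uniformly random coordinate, so that $\kappa=d$. As $S_2\to\infty$, the $i$th coordinate of $z_{S_2}$ tends in law and in second moment to $b_i$ times a geometric variable of mean $d$. Its relative mean squared error tends to $1-1/\kappa$.

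## References

[ABH17] N. Agarwal, B. Bullins, E. Hazan. Second-order stochastic optimization for machine learning in linear time. *JMLR*, 2017. arXiv:1602.03943.

[AKK+20] N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli, A. Sidford. Leverage score sampling for faster accelerated regression and ERM. *ALT*, 2020. arXiv:1711.08426.

[AZ17] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.

[AZ18] Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.

[AZH16] Z. Allen-Zhu, E. Hazan. Optimal black-box reductions between optimization objectives. *NeurIPS*, 2016.

[BTT90] A. Ben-Tal, M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 1990.

[CHTV24] R. Cole, C. Hertrich, Y. Tao, L. Végh. A first order method for linear programming parameterized by circuit imbalance. *IPCO*, 2024.

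[DB15] A. Défossez, F. Bach. Averaged least-mean-squares: Bias-variance trade-offs and optimal sampling distributions. *AISTATS*, 2015.

[DD18] D. Davis, D. Drusvyatskiy. Complexity of finding near-stationary points of convex functions stochastically. Preprint, 2018.

[Def16] A. Defazio. A simple practical accelerated method for finite sums. *NeurIPS*, 2016.

[Der22] M. Dereziński. Stochastic variance-reduced Newton: Accelerating finite-sum minimization with large batches. arXiv:2206.02702, 2022.

[FSS+19] D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.

[HS90] D. Hochbaum, J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *JACM*, 1990.

[JKK+18] P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Parallelizing stochastic gradient descent for least squares regression: Mini-batching, averaging, and model misspecification. *JMLR*, 2018.

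[JLLS24] A. Jambulapati, J. R. Lee, Y. P. Liu, A. Sidford. Sparsifying generalized linear models. *STOC*, 2024. arXiv:2311.18145.

[JZ13] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[LMH15] H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.

[LOZ23] G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. Preprint, 2023.

[MR19] K. Mishchenko, P. Richtárik. A stochastic decoupling method for minimizing the sum of smooth and non-smooth functions. Preprint, 2019.

[Mut16] M. Mutný. Stochastic second-order optimization via von Neumann series. arXiv:1612.04694, 2016.

[Pin94] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

[Roc76] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research*, 1976.

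[SLR13] M. Schmidt, N. Le Roux. Fast convergence of stochastic gradient descent under a strong growth condition. Preprint, 2013.

[SSZ16] S. Shalev-Shwartz, T. Zhang. Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. *Mathematical Programming*, 2016.

[Ste89] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 1989.

[Tar86] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 1986.

[Tod90] M. J. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Operations Research*, 1990.

[VBS19] S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.

[VY96] S. Vavasis, Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 1996.

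[WS16] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
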